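# A sharp threshold for causal screening in partially observed dynamical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal screening discards implausible connections between the observed processes of a dynamical system, and it is expected to work well when the system is sparse. We determine how much of a sparse random network can be hidden before it fails. For mean outdegree $c>1$ there is an explicit critical fraction of hidden nodes, about $2.455/c^2$ for large $c$. Below it, an algorithm that alternates between testing local independence and reweighting the observed law uses $O(n^2\log^5 n)$ oracle tests and finds, for almost every node, the smallest set of candidate parents that the observational model determines. Above it, order $n^2$ absent edges are statistically indistinguishable from present ones if the dynamics are unrestricted, although the network has only order $n$ edges. The transition is discontinuous. Algorithms based on ordinary local independence, including the complete ones, already fail above a strictly smaller fraction, about $1/c^2$.

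## 1 INTRODUCTION

Learning the causal structure of a large dynamical system is difficult when only some of its processes are recorded. Constraint-based methods approach the problem through tests of local independence (Didelez, 2008; Meek, 2014; Mogensen et al., 2018). At best they return the greatest element of a Markov equivalence class (Mogensen and Hansen, 2020), and even deciding Markov equivalence is coNP-complete (Mogensen, 2023). Mogensen (2020) proposed *causal screening*, in which quadratically many tests produce a supergraph of the causal relations among the observed processes. He argued that the output is often nearly complete for sparse graphs, and applied the method to a subsampled neuronal network.

This leaves two questions. Completeness is measured against local independence, so can other features of the observed law exclude more edges? And how much of a network must be recorded for the best possible output to be informative?

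In this paper, we answer both questions for a random directed graph with mean outdegree $c$ in which a fraction $q$ of the nodes is hidden. We find two constants $q_0(c)<q^*(c)<1/c$. For $q>q_0$, every sound algorithm that only tests local independence in the observed law retains order $n^2$ false edges. For all $q<q^*$, a new algorithm retains only order $n$ edges using polynomially many tests, and it is asymptotically complete relative to the entire observational model. For $q>q^*$, the observational model itself leaves order $n^2$ edges undecided. When $c=3$, the two constants are about $7.2\%$ and $17.6\%$.

Constraints that appear after reweighting are well known for acyclic graphs (Verma and Pearl, 1990; Tian and Pearl, 2002; Richardson et al., 2023), and Shpitser et al. (2009) use them to test edges. Røysland (2012) studies reweighting in continuous time. Our difficulty is that the graph is unknown, so each reweighting has to be justified by earlier tests. We show that cheap tests supply this justification all the way up to $q^*$. Our deletion rules are a form of the potential parent and sibling conditions of Mogensen (2023). Our lower bound uses the parity construction of Evans (2021), which is related to the protocol of Chaum (1988). The transition is a relative of mutual percolation in two independent random graphs (Buldyrev et al., 2010; Molloy, 2014; Jerrum and Makai, 2021), where the constant $2.455$ also occurs. Here the two relevant graphs are dependent, and we use the threshold construction of Sellke (1983).

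The proofs are collected in the supplementary material.

## 2 DIFFUSIONS

Let $Q$ be Wiener measure on paths $X=(X^v)_{v\in V}$ over $[0,1]$, where $V$ is finite. For a bounded progressively measurable process $b$, put
$$Z^v(b)=\exp\Big(\int_0^1 b_t\,dX^v_t-\frac12\int_0^1 b_t^2\,dt\Big).$$
A law is *regular* if its $Q$-density is $\prod_v Z^v(\lambda^v)$ for such processes $\lambda^v$, called its *drifts*. Under this law $dX^v_t=\lambda^v_t\,dt+dB^v_t$ with independent Brownian motions $B^v$. The drifts are unique almost everywhere. By the innovation theorem, the law of $X^A$ is again regular, with drifts $\mathrm E(\lambda^v_t\mid\mathcal F^A_t)$, where $\mathcal F^A$ is the filtration of $X^A$ (Liptser and Shiryaev, 2001, Chapter 7).

### 2.1 A DYNAMICAL CAUSAL MODEL

A *causal graph* $\mathcal D$ is a directed graph on $V$ containing all loops. Cycles are allowed. A *system* on $\mathcal D$ is a regular law in which each $\lambda^v$ is adapted to the paths of the parents of $v$. We observe the processes in $O\subseteq V$, and those in $H=V\setminus O$ are hidden.

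For $R\subseteq O$, let $P^R$ be the law of $X^O$ after the intervention that sets the drifts in $O\setminus R$ to zero. Let $L^R$ be its density. The observed law is $P^O$.

### 2.2 PARENT GRAPHS

A *hidden path* is a directed path with at least one edge whose interior nodes are hidden. The *parent graph* on $O$ has all loops, and it has the edge $\alpha\to\beta$ when there is a hidden path from $\alpha$ to $\beta$ (Mogensen, 2020).

**Definition 1 (Possible parents).** Let $\mathcal M(\mathcal D)$ be the closure in total variation of the set of observed laws of systems on $\mathcal D$. Causal graphs $\mathcal D$ and $\mathcal D'$ with the same observed nodes are *indistinguishable* if $\mathcal M(\mathcal D)=\mathcal M(\mathcal D')$. We let $\mathcal P^*$ be the union of the parent graphs of all graphs indistinguishable from $\mathcal D$.

Suppose that $\mathcal D$ and $\mathcal D'$ are indistinguishable. A test based on any finite number of independent trajectories which has level $a$ for all systems on $\mathcal D$ then has power at most $a$ against every system on $\mathcal D'$. We take $\mathcal P^*$ as our learning target.

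### 2.3 LOCAL INDEPENDENCE

**Definition 2 (Local independence).** Let $\beta\in C$ and $\alpha\notin C$. In a regular law, $\alpha\not\to\beta\mid C$ means that $X^\beta$ has the same drift in the law of $X^{C\cup\{\alpha\}}$ as in the law of $X^C$. Otherwise we write $\alpha\to\beta\mid C$.

## 3 GRAPH THEORY AND REWEIGHTING

For $S\subseteq O$, let $H(S)$ be the set of hidden nodes with a hidden path to $S$, and put $\bar S=S\cup H(S)$. The *latent projection* $\mathcal G$ is the parent graph together with an edge $\alpha\leftrightarrow\beta$ whenever $\alpha\ne\beta$ and $H(\alpha)\cap H(\beta)\neq\emptyset$. Such nodes are *siblings*.

We write $\operatorname{pa}$ for parents in $\mathcal G$. We write $\operatorname{an}_R$, $\operatorname{de}_R$ and $\operatorname{sib}_R$ for ancestors, descendants and siblings in the induced subgraph $\mathcal G[R]$. A node is its own parent, ancestor and descendant, but we do not count it as its own child. A *district* is a connected component of the bidirected edges. The graph $\mathcal G^R$ is obtained from $\mathcal G$ by deleting all edges, except loops, that have a head outside $R$.

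A nontrivial walk is *open* given $C$ if it starts outside $C$, ends with a head, and each interior occurrence of a node is a collider exactly when that node is in $C$. The absence of open walks from $\alpha$ to $\beta$ is $\mu$-separation. (A collider that is only an ancestor of $C$ can be replaced by a detour to $C$ and back. Bidirected loops are redundant when all directed loops are present.)

We use two results of Mogensen and Hansen (2020). Latent projection preserves $\mu$-separation, and among the graphs with the same $\mu$-separations as $\mathcal G$ there is a greatest one. Its directed part, $\bar{\mathcal D}$, is the learning target of Mogensen (2020). Every sound algorithm based on local independence in $P^O$ returns a supergraph of $\bar{\mathcal D}$.

**Definition 3 (Closure; Shpitser et al., 2018).** The *closure* $\langle T\rangle_{\mathcal G}$ is the largest set $S\supseteq T$ such that every node of $S$ has, within $S$, both a directed and a bidirected path to $T$.

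The closure is found by alternately discarding the nodes with no directed path to $T$ and those with no bidirected path to $T$. Both steps can be carried out on laws.

**Proposition 4.** Let $R$ be the disjoint union of $A$ and $B$.

(a) If $\mathcal G$ has no directed edge from $B$ to $A$, then $L^A=\mathrm E_Q(L^R\mid X^{O\setminus B})$.

(b) If $\mathcal G$ has no bidirected edge between $A$ and $B$, then $L^A=L^R/\prod_{v\in B}Z^v(\hat\lambda^v)$, where $\hat\lambda^v$ are the drifts of $P^R$.

Thus, given any supergraph $\hat{\mathcal G}$ of $\mathcal G$, we can compute $P^R$ from $P^O$ for $R=\langle T\rangle_{\hat{\mathcal G}}$.

**Definition 5 (Faithfulness).** A system is *faithful* if, for every $R$, each local independence in $P^R$ is a $\mu$-separation in $\mathcal G^R$.

**Proposition 6.** Let $\beta\in C$ and $\alpha\notin C$. If $\mathcal G^R$ has no open walk from $\alpha$ to $\beta$ given $C$, then $\alpha\not\to\beta\mid C$ in $P^R$. Moreover, the faithful systems are dense among the systems on $\mathcal D$.

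The closure also limits what can be learned.

**Proposition 7.** If $\alpha\in\operatorname{pa}(\langle\beta\rangle_{\mathcal G})$, then adding $\alpha\to\beta$ to $\mathcal D$ gives an indistinguishable graph.

## 4 A NEW LEARNING ALGORITHM

As in Mogensen (2020), we work with an oracle for local independence. We assume that the system is faithful, and we query only laws computed from $P^O$ by Proposition 4.

### 4.1 COMPATIBLE EDGES

Fix $R$ and $C$. Let $\Gamma(\beta)$ be the set of nodes with an open walk to $\beta$ given $C$ in $\mathcal G^R$. For $\beta\in C$ this set is found directly by testing. The next result shows that $|O|^2$ tests determine all the sets $\Gamma(\beta)$.

**Proposition 8.** Let $\alpha,\beta\notin C$. Then $\alpha\in\Gamma(\beta)$ if and only if $\alpha=\beta$, or $\alpha\to\beta\mid C\cup\{\beta\}$, or $\beta\to\alpha\mid C\cup\{\alpha\}$, or $\alpha,\beta\in\Gamma(\gamma)$ for some $\gamma\in C$.

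Put $\Lambda(\delta)=\Gamma(\delta)$ for $\delta\in C$, and $\Lambda(\delta)=\{\delta\}$ for $\delta\notin C$.

**Definition 9 (Compatible edge).** The edge $\gamma\leftrightarrow\delta$ is *compatible* if $\Lambda(\gamma)\subseteq\Gamma(\delta)$ and $\Lambda(\delta)\subseteq\Gamma(\gamma)$. The edge $\gamma\to\delta$ is compatible if $\gamma\in C$. If $\gamma\notin C$, it is compatible when
$$\Gamma(\gamma)\subseteq\Gamma(\delta),\qquad\text{and}\qquad \Lambda(\delta)\subseteq\Gamma(\beta)\ \text{ for every }\beta\text{ with }\gamma\in\Gamma(\beta).$$

### 4.2 REWEIGHTED SCREENING

> **Algorithm 1.** Input: families $\mathcal T,\mathcal C$ of subsets of $O$ and an integer $\ell$.
>
> Start with the graph $\hat{\mathcal G}$ containing all directed and bidirected edges. For each $T\in\mathcal T$ (a *run*), and for $j=0,\dots,\ell-1$ (a *round*):
>
> 1. Put $R_j=\langle T\rangle_{\hat{\mathcal G}}$ and compute $P^{R_j}$.
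> 2. For each $C\in\mathcal C$, find $\Gamma$ by tests in $P^{R_j}$. Delete from $\hat{\mathcal G}$ every incompatible edge whose heads all lie in $R_j$.
>
> Return the directed part of $\hat{\mathcal G}$.

The algorithm uses at most $\ell\,|\mathcal T|\,|\mathcal C|\,|O|^2$ tests. Within a run, the sets $R_j$ decrease.

**Proposition 10.** At all times $\hat{\mathcal G}\supseteq\mathcal G$, and the output is a supergraph of $\mathcal P^*$.

### 4.3 POCKETS

From now on $\mathcal C$ is *$(2k+1)$-universal*: on any $2k+1$ nodes, every pattern of membership occurs in some $C\in\mathcal C$. By a union bound over random sets, there is such a family of size $O(4^kk\log|O|)$.

**Definition 11 (Pocket).** A set $K\subseteq R$ is a *pocket* in $R$ if it is disjoint from $N=\operatorname{de}_R(\operatorname{sib}_R(K)\setminus K)$. Its *support* is $\Sigma=\operatorname{pa}(K)\cup N$.

Since $N$ is closed under taking children in $R$, it is also disjoint from $\operatorname{pa}(K)$. The algorithm detects every small pocket, even one inside a very large district.

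**Proposition 12.** Let $K$ be a pocket in $R_j$ with $|\Sigma|\le k$.

(a) If $C\cap\Sigma=\operatorname{pa}(K)$, then $\Gamma(u)\subseteq N$ for all $u\in K$. Hence round $j$ deletes every directed edge into $K$ from outside $\Sigma$.

(b) If $\Sigma\cap T=\emptyset$, then $K$ is disjoint from $\langle T\rangle_{\hat{\mathcal G}}$ after round $j$.

## 5 APPLICATION TO SUBSAMPLED NETWORKS

Fix $c>1$ and $0<q<1/c$. The graph $\mathcal D_n$ has $n$ nodes, of which $\lfloor qn\rfloor$ are hidden. Each directed edge between distinct nodes is present independently with probability $c/n$. Since $cq<1$, the expected number of edges in the parent graph is $O(n)$.

### 5.1 THE CRITICAL FRACTION

For $x,\pi\in[0,1]$, let $y=y(x)$ and $z=z(\pi)$ be the unique solutions in $[0,1]$ of
$$y=1-e^{-cqy-cx},\qquad z=(1-q)\pi+q(1-e^{-cz}).\tag{1}$$
Put
$$F(x,z)=z\big(1-e^{-cqy(x)}\big)+q\,e^{-cqy(x)}\big(1-e^{-cx}\big),\qquad f_q(x)=F\big(x,z(1-e^{-cx})\big),$$
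and define
$$q^*=\inf\{q:\ f_q(x)\ge x\text{ for some }x\in(0,1]\}.$$
Let $\rho>0$ solve $\rho=1-e^{-c\rho}$, and let $q_0\in(0,1/c)$ solve $c^2q_0\rho=(1-cq_0)^2$.

**Proposition 13.** We have $q_0<q^*<1/c$. There is $x_*>0$, depending only on $c$, such that $f_q(x_*)>x_*$ for all $q\in(q^*,1/c)$. As $c\to\infty$,
$$c^2q_0\to1,\qquad c^2q^*\to\min_{u>0}\frac{u}{(1-e^{-u})^2}=2.455\ldots$$

### 5.2 THE THRESHOLD

We write *whp* for "with probability tending to one". A quantity is $\Theta_P(n^2)$ if its ratio to $n^2$ is bounded and bounded away from zero in probability.

**Theorem 14.** The following hold for $\mathcal D_n$.

(i) If $q<q^*$, then with $O(n^2\log^5n)$ tests Algorithm 1 returns a supergraph of $\mathcal P^*$ in which all but $o_P(n)$ nodes have exactly the same parents as in $\mathcal P^*$.

(ii) If $q<q^*$, then with polynomially many tests it returns a supergraph of $\mathcal P^*$ with $O_P(n)$ edges, of which $o_P(n)$ are outside $\mathcal P^*$. Whp every node has $O(\log n)$ parents in this graph.

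(iii) If $q>q^*$, then $\mathcal P^*$ has $\Theta_P(n^2)$ edges. The lower bound does not tend to zero as $q\downarrow q^*$.

(iv) If $q>q_0$, then $\bar{\mathcal D}$ has $\Theta_P(n^2)$ edges.

For $q_0<q<q^*$, the output of reweighted screening is therefore smaller by a factor of order $n$ than that of a complete algorithm for ordinary local independence.

## 6 DISCUSSION

Sparsity does not by itself make screening informative. For large $c$, the parent graph stays sparse until a fraction $1/c$ of the nodes is hidden, but it can no longer be approximated once a fraction of about $2.455/c^2$ is hidden. Up to that point, polynomially many tests recover almost everything that the observational model determines.

The results have limits. The upper bounds count oracle queries and give no sample sizes, and the degree of the polynomial in (ii) depends on $c$ and $q$. We do not treat $q=q^*$. The lower bound allows arbitrary bounded, path-dependent drifts, in the spirit of the nontestability theorem of Gunsilius (2021) for instruments. Smaller classes, such as linear models, may identify more. Above $q^*$, any such gain comes from the assumed form of the dynamics.

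---

# Supplementary material

## 7 PROOFS FOR SECTION 3

*Proof of Proposition 4.* Write $Z^U=\prod_{v\in U}Z^v(\lambda^v)$. Given the paths outside $U$, this is the stochastic exponential of a bounded drift against the Brownian motion $X^U$. Hence
$$\mathrm E_Q(Z^U\mid X^{V\setminus U})=1.\tag{2}$$
Every hidden parent of a node in $\bar R$ lies in $\bar R$. Applying (2) to $U=H\setminus\bar R$ gives $L^R=\mathrm E_Q(Z^{\bar R}\mid X^O)$. In particular, $L^R$ is a function of $X^{\operatorname{pa}(R)}$.

In (a), let $U=B\cup(H\setminus\bar A)$. Then $Z^{R\cup H}=Z^{\bar A}Z^U$, and $Z^{\bar A}$ does not involve $X^U$. Integrating out $X^U$ by (2), and then the remaining hidden paths, proves the claim.

In (b), $H(A)$ and $H(B)$ are disjoint. So $Z^{\bar A}$ and $Z^{\bar B}$ involve disjoint sets of hidden paths, and $L^R=L^AL^B$. Only processes in $A$ have nonzero drift in $P^A$, and likewise for $B$. Uniqueness of drifts gives $L^B=\prod_{v\in B}Z^v(\hat\lambda^v)$. ∎

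**Lemma 15.** Let regular laws $P_i$ converge in total variation to a regular law $P$. A local independence holding in all $P_i$ holds in $P$, and the two operations in Proposition 4 commute with the limit.

*Proof.* The density process $M_i$ of $P_i$ with respect to $P$ is a continuous martingale. By Doob's inequality it tends to 1 uniformly in probability. Stopped on leaving $[1/2,2]$, it converges in $L^2$. Its quadratic variation is $\int M_i^2|\lambda_i-\lambda|^2dt$, where $\lambda_i,\lambda$ are the drift vectors, so $\int|\lambda_i-\lambda|^2dt\to0$ in probability.

Applying this to margins proves the first claim. It also shows that each factor $Z^v$ converges in probability, so products of factors converge in $L^1(Q)$ by Scheffé's lemma. This covers operation (b). Operation (a) is an $L^1$-contraction. ∎

A *protocol* divides $[0,1]$ into finitely many intervals. On each interval, the processes run as independent Brownian motions with constant drift, each possibly conditioned on its increment lying in a prescribed interval of the line. The drift and the prescription take finitely many values and depend only on the earlier paths of the parents.

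The observed law of a protocol lies in $\mathcal M(\mathcal D)$. To see this, replace the indicator of each prescribed interval by a smooth function with values in $[\varepsilon,1]$ and bounded derivative. The resulting Doob transform has bounded drift. As the functions approach the indicators, the finitely many errors in total variation tend to zero.

In a protocol, a node can *emit* a bit by prescribing the sign of a driftless increment. Hidden nodes can toss coins and relay bits without being seen. Consequently, if $\gamma\to\delta$ in $\mathcal G$, then $\delta$ can learn any finitely valued function of the past of $\gamma$. If $\gamma\leftrightarrow\delta$, the two nodes can share a fresh fair bit, which we call a *key*. Bits are added modulo 2.

*Proof of Proposition 6.* Project the intervened graph onto $C\cup\{\alpha\}$, and let $K$ be the district of $\beta$ in this projection. By considering the last visit to $\alpha$, we see that an open walk exists exactly when $\alpha\in\operatorname{pa}(K)$ there. By Proposition 4(b), the drift of $\beta$ is its drift under $L^K$, and $L^K$ is a function of $X^{\operatorname{pa}(K)}$. This proves the first claim.

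Suppose instead that the projection has a path $\alpha,\gamma_1,\dots,\gamma_r=\beta$ whose first edge has a head at $\gamma_1$ and whose other edges are bidirected. Let $\gamma_i$ and $\gamma_{i+1}$ share a key $\kappa_i$. If the first edge is directed, let $\kappa_0$ encode the sign of an increment of $\alpha$. Otherwise let $\kappa_0$ be a key for that edge, and let $\alpha$ emit it. Each $\gamma_i$ with $i<r$ emits $\kappa_{i-1}+\kappa_i$. Afterwards $\beta$ runs with drift $(-1)^{\kappa_{r-1}}$.

The $r$ visible bits are independent and fair, and their sum is $\kappa_{r-1}$. So the law on $C\cup\{\alpha\}$ is regular and has $\alpha\to\beta\mid C$. Nodes in $O\setminus R$ have no incoming edges and are never asked to emit. By Lemma 15, some system on $\mathcal D$ has $\alpha\to\beta\mid C$ in $P^R$.

Choose such a system for each connected quadruple $(R,\alpha,\beta,C)$, add any given system, and form linear combinations of their drifts with coefficient vector $\theta$. Let $Z_t$ be the density process after the intervention. By Bayes' formula, local independence says that
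$$\mathrm E_Q(\lambda^\beta_tZ_t\mid\mathcal F_t^{C\cup\{\alpha\}})\,\mathrm E_Q(Z_t\mid\mathcal F_t^{C})-\mathrm E_Q(\lambda^\beta_tZ_t\mid\mathcal F_t^{C})\,\mathrm E_Q(Z_t\mid\mathcal F_t^{C\cup\{\alpha\}})$$
vanishes in $L^1(dt\otimes Q)$. As the drifts are bounded, this expression is analytic in $\theta$. It is not identically zero, so almost every $\theta$ gives a faithful system. ∎

Call a system *simple* if time is divided alternately into *pauses* and *working intervals*, as follows. All drifts vanish during pauses. On a working interval each drift is constant, and it is determined by the parents' increments over earlier working intervals, rounded to finitely many values.

Simple systems are dense. Indeed, a bounded drift is an $L^2(dt\otimes Q)$-limit of uniformly bounded step drifts that are continuous functions of earlier grid increments of the parents. Inserting short pauses and rounding finely preserves the approximation, and Scheffé's lemma gives convergence in total variation.

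*Proof of Proposition 7.* It suffices to reproduce the observed law of a simple system on the enlarged graph by a protocol on $\mathcal D$. During each pause, we send the last rounded increment of $\alpha$ to $\beta$, one bit $b$ at a time.

Let $S=\langle\beta\rangle_{\mathcal G}$, and choose $\gamma\in S$ with $\alpha\in\operatorname{pa}(\gamma)$, so that $\gamma$ can learn $b$. Choose a bidirected spanning tree of $S$ and a spanning tree directed towards $\beta$. Give each edge of the first tree a fresh key. Let $s_v$ be the sum of the keys at $v$, with $b$ added if $v=\gamma$. Then $\sum_{v\in S}s_v=b$. For either value of $b$, the vector $(s_v)_{v\ne\beta}$ is uniform, since it determines the keys, starting from the leaves.

Now proceed along the directed tree. Each $v\neq\beta$ emits the sum of $s_v$ and the bits emitted by its parents in that tree. This transformation is triangular and invertible, so the emitted vector is also uniform given $b$. The node $\beta$ recovers $b$ by adding $s_\beta$ to the bits of its parents in the tree.

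The observed increments during each pause are therefore Brownian and independent of the past. On working intervals every node, including $\beta$, can use its prescribed drift. The observed law is reproduced exactly. ∎

We need one more source of possible parents.

**Lemma 16.** Let $h\in H(\beta)$, and let $\omega$ be a hidden path from $h$ to an observed node $\alpha\ne\beta$. Let $U$ consist of $\alpha$ and the hidden nodes with a hidden path to $\alpha$ that avoids $h$. Suppose that

1. no edge of $\mathcal D$ goes from $O$ into $U$, except the loop at $\alpha$;
2. if $u\in U$ is not on $\omega$, then all children of $u$ in $\bar O$ lie in $U$.

Then adding $\alpha\to\beta$ gives an indistinguishable graph.

*Proof.* Again consider a simple system on the enlarged graph. All parents of nodes in $U$ lie in $U\cup\{h\}$. During each pause, $h$ can therefore simulate the drifts and rounded increments of $U$ for the next working interval, using its own past and its earlier simulations. It sends these values along $\omega$ and to $\beta$. Only hidden nodes emit bits.

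Each node of $U$ on $\omega$ uses its simulated drift, conditioned on producing its simulated rounded increment. The node $\beta$ uses the simulated values of $\alpha$. All other nodes act as before. By condition 2, the actual paths of the nodes of $U$ off $\omega$ now affect no observed process, and the simulated values take their place. The observed law is unchanged. ∎

## 8 PROOFS FOR SECTION 4

*Proof of Proposition 8.* The loop covers the case $\alpha=\beta$. Otherwise, consider an open walk from $\alpha$ to $\beta$. If it has a collider $\gamma$, splitting it there gives $\alpha,\beta\in\Gamma(\gamma)$. If not, take a subwalk between $\alpha$ and $\beta$ with neither in its interior. It has a head at one end at least, so it gives one of the two local dependences.

Conversely, a walk witnessing either dependence, stopped at its first visit to its target, is open given $C$. Two open walks to $\gamma\in C$ can be joined at $\gamma$. In each case, reversing if necessary and appending the loop $\beta\to\beta$ gives an open walk from $\alpha$ to $\beta$. ∎

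**Lemma 17.** Every edge of $\mathcal G^R$ is compatible. If any graph has an open walk from $\alpha$ to $\beta$ consisting of compatible edges, then $\alpha\in\Gamma(\beta)$.

*Proof.* For the first claim, each inclusion in Definition 9 follows by joining the edge to the given open walks. The junctions are colliders in $C$ or noncolliders outside $C$.

For the second, cut the walk at its colliders. A piece from $\delta$ to $\gamma$ has the form
$$\delta=w_0\leftarrow\dots\leftarrow w_i\sim w_{i+1}\to\dots\to w_r=\gamma,$$
where $\sim$ is $\to$ or $\leftrightarrow$, and no tail is at a node of $C$. Compatibility of the middle edge gives $\Lambda(w_i)\subseteq\Gamma(w_{i+1})$. In the directed case this uses $w_i\in\Gamma(w_i)$. The edges to the right give $\Gamma(w_{i+1})\subseteq\Gamma(\gamma)$. The edges to the left then give, one at a time, $\Lambda(w_{i-1}),\dots,\Lambda(w_0)\subseteq\Gamma(\gamma)$. Since $\Lambda=\Gamma$ at the colliders, these inclusions chain to $\alpha\in\Gamma(\beta)$. ∎

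*Proof of Proposition 10.* Let $\mathcal D'$ be indistinguishable from $\mathcal D$, with projection $\mathcal G'$. Suppose that $\hat{\mathcal G}$ contains $\mathcal G$ and $\mathcal G'$ at the start of a round that uses $R$. Then $P^R$ is obtained from $P^O$ by the same operations in both models.

Approximate the observed law of a faithful system on $\mathcal D'$ by observed laws of systems on $\mathcal D$. By Proposition 6 and Lemma 15, each separation with $\beta\in C$ in $\mathcal G^R$ also holds in $\mathcal G'^R$. The converse follows by symmetry. By Proposition 8 the two graphs have the same sets $\Gamma$. By Lemma 17 the round deletes no edge of either. ∎

*Proof of Proposition 12.* (a) Trace an open walk backwards from $u$. Suppose that we are at a node of $K$, entered through a head. The entering edge is not directed, since its tail would be in $C$. So the previous node is a sibling. If that sibling is in $K$, it is a collider and the argument repeats. Otherwise it is in $N$, outside $C$. It is then either the start of the walk, or a noncollider whose other edge is a loop or points to a child in $R$. This continues inside $N$, so the walk starts in $N$.

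For $\alpha\notin\Sigma$, some $C\in\mathcal C$ has $C\cap\Sigma=\operatorname{pa}(K)$ and omits $\alpha$. Then $\alpha\in\Gamma(\alpha)\setminus\Gamma(u)$, so $\alpha\to u$ is deleted.

(b) Let $R'\subseteq R_j$ be the new closure, and suppose that $u\in K\cap R'$. In $\hat{\mathcal G}[R']$, follow a bidirected path from $u$ towards $T$ until it first leaves $\Sigma$:
$$u=u_0\leftrightarrow\dots\leftrightarrow u_r=\alpha.$$
From each $u_i\in N$, follow a directed path in $\hat{\mathcal G}[R']$ towards $T$ until it first leaves $N$, at a node $v_i$. By universality, some $C\in\mathcal C$ has $C\cap\Sigma=\operatorname{pa}(K)$, omits $\alpha$, and contains every $v_i\ne\alpha$.

If some $v_i$ equals $\alpha$, take the least such $i$ and start with $\alpha\leftarrow\dots\leftarrow u_i$. Otherwise start at $u_r$. Continue along the bidirected path to $u$, inserting at each subsequent $u_l\in N$ the detour to $v_l$ and back. This walk is open. Its edges are compatible because they survived the round. Lemma 17 gives $\alpha\in\Gamma(u)$, contradicting (a). ∎

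## 9 PROOFS FOR SECTION 5

### 9.1 THE CONSTANTS

From (1), $y(x)\le cx/(1-cq)$. Hence, for $x>0$,
$$\frac{F(x,z)}{x}<\frac{c^2qz}{1-cq}+cq,\tag{3}$$
with equality in the limit $x\downarrow0$. The right-hand side exceeds 1 exactly when $c^2qz>(1-cq)^2$. Also $F(x,z)\le\max(z,cqx)$, so $F(x,z)\ge x$ implies $x\le z$.

*Proof of Proposition 13.* At $q=1/c$, the equations (1) still have unique solutions for $x>0$ and $\pi=1-e^{-cx}$, and these are continuous in $q$. As $x\downarrow0$ they satisfy $y\sim\sqrt{2cx}$ and $cz\sim\sqrt{2(c-1)cx}$. So $f_{1/c}(x)/x\to1+2\sqrt{c-1}>1$, which gives $q^*<1/c$.

For $q$ in a compact subset of $[0,1/c)$, we have $f_q(x)/x\to cq<1$ uniformly as $x\downarrow0$. By compactness, $f_{q^*}(x_*)\ge x_*$ for some $x_*>0$. At this point $x_*\le z$, so (1) gives $z\le1-e^{-cz}$, that is, $z\le\rho$. Now (3) yields $c^2q^*\rho>(1-cq^*)^2$, so $q^*>q_0$.

Keep $x=x_*$ and raise $q$. The solution $y$ increases, and $z$ does not decrease because $x_*\le z$. In the expression
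$$F=z-e^{-cqy}\big(z-q(1-e^{-cx})\big),$$
the bracket is nonnegative at $q^*$. Raising first the exponent $cqy$, then $z$, and then the remaining $q$ shows that $f_q(x_*)>x_*$.

Finally, let $q=\theta/c^2$ with $\theta$ bounded, and put $u=cx$ and $\pi=1-e^{-u}$. By (1), both $y$ and $z$ equal $\pi(1+O(1/c))$. Therefore $f_q(x)/x=\theta(1-e^{-u})^2/u+O(1/c)$ uniformly in $x$. This gives the limit for $q^*$. The limit for $q_0$ follows from $\rho\to1$. ∎

### 9.2 CLUSTERS

The graphs $\mathcal D_n$ converge locally in probability to the following rooted tree $\mathbb T$ (see van der Hofstad, 2024). Each node has independent Poisson$(c)$ numbers of parents and of children below it, and is hidden with probability $q$. Convergence means that the proportion of nodes with any given ball of fixed radius tends to the probability of that ball in $\mathbb T$. Loops are ignored here.

Since $cq<1$, searches along hidden paths are dominated by subcritical branching processes. So the latent projection of $\mathbb T$ is almost surely locally finite. In $\mathcal D_n$ we have
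$$\mathrm E\sum_{u\in O}(1+|H(u)|)^2=O(n).\tag{4}$$
The neighbours of $u$ in $\mathcal G$ are found by one backward and one forward search of this kind. Their number has an exponential tail, so whp the maximum degree $\Delta$ of $\mathcal G$ is $O(\log n)$.

Given a set $A$ of *active* observed nodes, the *clusters* are the connected components of $\bar A$ under the edges with hidden tail. They are exactly the sets $\bar S$, where $S$ is a district of $\mathcal G[A]$. A node outside $\bar A$ has an empty cluster.

**Lemma 18.** Let observed nodes be active independently with probability $\pi$, or $\pi+o(1)$ in $\mathcal D_n$, and put $z=z(\pi)$.

(a) The probability $\phi(\pi)$ that the root of $\mathbb T$ has an infinite cluster solves $F(\phi,z)=\phi$. If $F(x,z)>x$, then $\phi(\pi)>x$.

(b) If $F(x,z)>x>0$, then for some $\varepsilon>0$, whp $\mathcal D_n$ has a cluster with at least $(1+\varepsilon)xn$ nodes.

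*Proof.* (a) The root is in $\bar A$ if it is active, or if it is hidden and has a child in $\bar A$. By (1), this has probability $z$. Let $x_r$ be the probability that its cluster reaches depth $r$. Let $y_r$ be the same probability for a hidden root that is declared to be in $\bar A$. Then $(x_0,y_0)=(z,1)$. Distinguishing whether some hidden parent reaches depth $r$ gives
$$x_{r+1}=z(1-e^{-cqy_r})+qe^{-cqy_r}(1-e^{-cx_r}),\qquad y_{r+1}=1-e^{-cqy_r-cx_r}.$$
This map is monotone on $[0,z]\times[0,1]$, and the iterates decrease to a fixed point with first coordinate $\phi(\pi)$. If $F(x,z)>x$, they stay above $(x,y(x))$, so $\phi(\pi)\ge F(x,z)>x$.

(b) Set aside $\delta n$ hidden nodes. Take $\delta$ and $\varepsilon$ small. By continuity of $F$, part (a) and local convergence, the following holds for every fixed $r$: whp more than $(1+2\varepsilon)xn$ nodes of the remaining graph lie in clusters of size at least $r$.

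These clusters can be split into two groups in at most $2^{n/r}$ ways. Suppose that both groups contain at least $\varepsilon xn$ nodes. The probability that no reserved node has a child in both is at most $e^{-\kappa n}$, with $\kappa>0$ independent of $r$. A reserved node with such children joins two clusters. For large $r$, whp every such split is bridged. One cluster then contains all but $\varepsilon xn$ of these nodes. ∎

### 9.3 LOWER BOUNDS

*Proof of Theorem 14(iii).* Fix $\beta\in O$ and condition on all edges with hidden tail. This determines the bidirected edges and all sets $\bar S$.

We first replace the remaining edges by thresholds. Let $\theta_u$, $u\in O\setminus\{\beta\}$, be independent geometric variables with success probability $c/n$. In the *threshold model*, $\operatorname{an}_U(\beta)$ is built from $S=\{\beta\}$ by repeatedly adding any $u\in U$ with $\theta_u\le|\bar S|$.

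For fixed sets $U_1\supseteq\dots\supseteq U_r\ni\beta$, the sets $\operatorname{an}_{U_i}(\beta)$ have the same joint law in both models. To see this, run a single search for ancestors, first within $U_r$, then within $U_{r-1}$, and so on. Whenever $\bar S$ gains a node, reveal which undiscovered observed nodes have an edge to it. The index of the first successful trial of $u$ plays the role of $\theta_u$.

The closure $\langle\beta\rangle$ is computed by alternating ancestor steps on decreasing sets with district steps, and the latter are now deterministic. Each possible course of this computation therefore has the same probability in both models, and so $\langle\beta\rangle$ has the same law. We work in the threshold model.

Fix a large integer $d$. Condition on $\beta$ having at least $d$ hidden parents, and let $h_1,\dots,h_d$ be the first $d$ of them. Take $x=x_*$ from Proposition 13, and call $u$ active if $\theta_u\le xn$. By Lemma 18(b), whp the graph without $\beta,h_1,\dots,h_d$ has a cluster of size at least $(1+\varepsilon)xn$. Let $S$ be its set of observed nodes.

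Assign each hidden node of the cluster to a node of $S$ that it reaches by a hidden path, and assign each node of $S$ to itself. Let $a_u$ be the number of nodes assigned to $u$. By (4), $\sum a_u^2\le Mn$ with probability arbitrarily close to one if $M$ is large. In that case $|S|\ge x^2n/M$ by Cauchy–Schwarz.

Except with probability at most $e^{-cxd}$, some $h_i$ has a child in the cluster, so $S\cup\{\beta\}$ is connected by bidirected edges. It remains to show that the search for ancestors within $S\cup\{\beta\}$ covers $S$. If it stops earlier at a set $S'$, then $i=|\bar S'|$ satisfies $d\le i<xn$ and
$$\Xi_i:=\sum_{u\in S}a_u\mathbf 1(\theta_u\le i)\le i.$$
Given the active set, the $\theta_u$ for $u\in S$ are independent. By concavity of the geometric distribution function, $g_i=\Pr(\theta_u\le i\mid\theta_u\le xn)$ satisfies $i/(xn)\le g_i=O(i/n)$. Thus $\mathrm E\,\Xi_i\ge(1+\varepsilon)i$. The lower tail bound for sums of independent nonnegative variables (Maurer, 2003) gives
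$$\Pr(\Xi_i\le i)\le\exp\Big(-\frac{(\mathrm E\,\Xi_i-i)^2}{2g_i\sum a_u^2}\Big)\le e^{-\kappa i}$$
for some $\kappa>0$ independent of $d$. The sum over $i\ge d$ is small when $d$ is large.

So for any $\eta>0$ we can choose $M$ and $d$ such that a node with $d$ hidden parents has $|\langle\beta\rangle|\ge x^2n/M$ with probability at least $1-\eta$. The proportion of such nodes converges in probability to a positive constant. By Markov's inequality, half of them have a closure this large with probability at least $1-2\eta-o(1)$. Proposition 7 now gives $\Theta_P(n^2)$ edges in $\mathcal P^*$.

For uniformity, note that $x_*$ is fixed and that (4) holds uniformly near $q^*<1/c$. For $i\le xn/2$, strict concavity gives $g_i\ge(1+\varepsilon_0)i/(xn)$ with $\varepsilon_0>0$ depending only on $c$. The terms with $i>xn/2$ sum to $o(1)$. Hence $M$ and $d$ can be kept fixed as $q\downarrow q^*$. ∎

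*Proof of Theorem 14(iv).* We have $z(\rho)=\rho$. Since $q>q_0$, we can choose $x<\rho$ such that $z=z(1-e^{-cx})$ satisfies $c^2qz>(1-cq)^2$. Use the construction above with this $x$. By the limit in (3), $F(x',z)>x'$ for small $x'>0$. Lemma 18(b) and (4) then give a bidirected-connected set $S$ of active nodes of linear size. For large $d$, it contains a sibling of $\beta$ with probability close to one.

Whp the random digraph has a strongly connected component of size $(\rho^2+o(1))n$ with $(\rho+o(1))n$ ancestors (Karp, 1990). For large $d$, some $h_i$ has a parent in it with probability close to one, and then $\beta$ has more than $xn$ ancestors in $\mathcal D_n$. In the threshold model, this event implies that $\operatorname{an}_O(\beta)$ contains every active node. As before, there are thus $\Theta_P(n^2)$ pairs of distinct nodes $\alpha,\beta$ joined by a bidirected path consisting of ancestors of $\beta$.

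For such a pair, adding $\alpha\to\beta$ changes no $\mu$-separation. An open walk can use this edge only if $\alpha\notin C$. In that case, follow the bidirected path from $\alpha$. At each node outside $C$, including $\alpha$, take a directed path towards $\beta$. Stop if it reaches $\beta$ without passing through $C$. Otherwise return from its first node in $C$ and continue along the bidirected path. The result is an open walk with a tail at $\alpha$ and a head at $\beta$, and it can replace each use of the new edge. Hence $\alpha\to\beta$ lies in $\bar{\mathcal D}$. ∎

### 9.4 UPPER BOUNDS

Assume $q<q^*$. In $\mathbb T$, call every observed node *0-active*. Call an observed node *$(j+1)$-active* if some child below it has an infinite cluster with respect to the $j$-active nodes.

The status of a node depends only on the subtrees behind its outgoing edges, and clusters never use edges out of observed nodes. The probability $\pi_j$ of being $j$-active therefore satisfies $\pi_{j+1}=1-e^{-c\phi(\pi_j)}$. The sequence $\phi(\pi_j)$ decreases, and by Lemma 18(a) its limit solves $f_q(x)=x$. So $\pi_j\to0$. By (3), $\phi(\pi)=0$ for small $\pi$. Hence there is a constant $j_0$ such that almost surely no node is $j_0$-active.

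Call an observed node of $\mathbb T$ *forward* if all its children lie below it.

**Lemma 19.** Almost surely, every forward node $u$ that is not $j$-active has a finite set $Y_u$, consisting of $u$ and nodes in the subtrees of its children, with the following property. Suppose that $\mathcal D$ agrees with $\mathbb T$ on a sufficiently large ball, that $|Y_u|\le k$, and that $T\cap Y_u=\emptyset$. If $u\in R_j$ in the run for $T$, then $\operatorname{de}_{R_j}(u)\subseteq Y_u$.

*Proof.* There is nothing to prove for $j=0$. Suppose that $u$ is not $(j+1)$-active. For each child $w$ of $u$ in $\mathbb T$, let $K_w$ be the set of observed nodes in the cluster of $w$ with respect to the $j$-active nodes. These sets are finite. Let $I$ be the set of nodes that are not $j$-active and are, in the latent projection, children of $u$ or siblings of some $K_w$. This set is finite and consists of forward nodes. Put
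$$Y_u=\{u\}\cup\bigcup_w\operatorname{pa}(K_w)\cup\bigcup_{s\in I}Y_s.$$
Take the ball large enough to determine all neighbours of these nodes in the latent projection.

Every sibling of $K_w$ outside $K_w$ is some $s\in I$. By induction its descendants in $R_j$ lie in $Y_s$. This set is disjoint from $K_w$, because a cluster does not cross an edge out of $s$. So $K_w\cap R_j$ is a pocket with support in $Y_u$. By Proposition 12(b), it is disjoint from $R_{j+1}$.

Each child of $u$ in the latent projection lies in some $K_w$ or in $I$. Hence $\operatorname{de}_{R_{j+1}}(u)\subseteq Y_u$. ∎

*Proof of Theorem 14(i).* Take $k=\ell=\lceil\log\log n\rceil$ and $\mathcal T=\mathcal C$. The number of tests is at most $\ell|\mathcal C|^2n^2=O(n^2\log^5n)$.

Let $\beta$ be an observed root of $\mathbb T$. Let $B$ be the set of observed nodes joined to $\beta$ by edges with hidden tail. These nodes are forward, so Lemma 19 applies to them with $j=j_0$. For $s\in B$, the sets $Y_s\setminus\{s\}$ are disjoint from each other and from $\operatorname{pa}(B)$.

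Take a ball around $\beta$ large enough for Lemma 19 to apply to all nodes within two bidirected steps of $\beta$, and to determine their neighbours. Call a node of $\mathcal D_n$ *good* if it has a ball of this kind with at most $k$ nodes. The required radius and size are almost surely finite in $\mathbb T$, and $k\to\infty$. By local convergence, all but $o_P(n)$ observed nodes are good. Let $\beta$ be good. We determine its parents in the output.

First use a run in which $T$ meets the ball only in $\beta$, and let $R=R_{j_0}$. Both $\{\beta\}$ and $\{\beta\}\cup\operatorname{sib}_R(\beta)$ are pockets with support in the ball. The first support consists of the parents of $\beta$, its siblings in $R$, and their proper descendants. The second support contains none of these proper descendants. By Proposition 12(a), an edge $\alpha\to\beta$ survives only if $\alpha$ is a parent or a sibling of $\beta$.

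Next let $\alpha$ be a sibling of $\beta$. Suppose that $\alpha$ has a parent or sibling $\gamma$ which is neither a parent nor a sibling of $\beta$. Use a run in which $T$ meets the ball in $\{\beta,\gamma\}$. As long as $\alpha\to\beta$ survives, $\alpha$ stays in the closure, because $\alpha\leftrightarrow\beta$ survives too. In round $j_0$, the set $\{\beta\}$ is again a pocket with support in the ball, and $\alpha\in N$ and $\gamma\notin\Sigma$. Choose $C\in\mathcal C$ with $C\cap\Sigma=\operatorname{pa}(\beta)$ and $\gamma\notin C$. Then $\alpha\notin C$ and $\gamma\in\Gamma(\alpha)\setminus\Gamma(\beta)$. So $\alpha\to\beta$ is deleted.

If there is no such $\gamma$, we apply Lemma 16, with $h$ the source of the tree path between $\alpha$ and $\beta$. A failure of condition 1 would give a parent $\gamma$ of $\alpha$, and a failure of condition 2 a sibling $\gamma$ of $\alpha$. In both cases the tree path from $\gamma$ to $\beta$ has a collider where it joins $\omega$. Then $\gamma$ is neither a parent nor a sibling of $\beta$, contrary to assumption. Hence $\alpha\to\beta$ lies in $\mathcal P^*$.

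Every surviving edge into $\beta$ is thus in $\mathcal P^*$, and Proposition 10 gives the reverse inclusion. ∎

To handle every node, we need a sparsity bound. A *link* is a hidden path, or a directed cycle in which all nodes but the starting node are hidden. Loops do not count.

**Lemma 20.** For every $\eta>0$ there is $\varepsilon>0$ such that whp no set of $m\le\varepsilon n$ nodes contains the endpoints of more than $(1+\eta)m$ edge-disjoint links.

*Proof.* The expected number of links with given endpoints is at most $c'/n$, where $c'=c/(1-cq)$. Put $r=\lfloor(1+\eta)m\rfloor+1$. For small $\varepsilon$, the probability of a violation with $m$ nodes is at most
$$\binom nm\frac{(m^2c'/n)^r}{r!}\le\Big[e^2c'\Big(\frac{ec'm}{n}\Big)^{\eta}\Big]^m.$$
The sum over $1\le m\le\varepsilon n$ tends to zero. ∎

*Proof of Theorem 14(ii).* Take $k=\lceil M\log n\rceil$, with $M$ so large that whp $k\ge3(\Delta+1)$. Take $\ell=n$, and let $\mathcal T$ consist of $\mathcal C$ and all singletons. The number of tests is polynomial, and the conclusion of (i) still holds.

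Consider the run for $T=\{\beta\}$. Its sets decrease, so its last round uses a set $R$ that the round leaves unchanged. A good node $u$ whose ball omits $\beta$ is not in $R$, by Proposition 12(b) applied to the pocket $\{u\}$ in round $j_0$. For a large fixed radius, all but an arbitrarily small proportion of the nodes are good with that radius, and whp every ball of that radius has $o(n)$ nodes. Hence $\max_\beta|R|=o_P(n)$. By (4) and Cauchy–Schwarz, also $\max_\beta|\bar R|=o_P(n)$.

Let $W$ be the set of nodes in $R\setminus\{\beta\}$ with a child in $\mathcal G[R]$. Every $u\in R\setminus\{\beta\}$ is a child of $\beta$ or has a sibling in $W\cup\{\beta\}$. Otherwise $\{u\}$ would be a pocket whose support omits $\beta$ and has at most $\Delta+1$ nodes, and $u$ would be removed.

We claim that whp $|W|\le2$ for every $\beta$. For each $u\in W$, choose a hidden path to a child $u'\in R$. For each of these nodes $u$ and $u'$, other than $\beta$, choose a witness of the property just proved. This is either a hidden path from $\beta$, or two hidden paths from a hidden source which make the node a sibling of a member of $W\cup\{\beta\}$. Let $J$ be the union of all the chosen paths and $\beta$. Its nodes lie in $\bar R$.

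Suppose that $d$ edges of $J$ leave $\beta$. Remove the $|W|+d$ edges with observed tail. Each remaining component contains an observed node. If a component neither contains $\beta$ nor receives an edge from $\beta$, then following witnesses shows that it contains two nodes of $W$. So there are at most $1+d+|W|/2$ components. Let $s$ be the number of edges of $J$ minus its number of nodes. Then
$$s\ge(|W|+d)-(1+d+|W|/2)=|W|/2-1.$$

Mark $\beta$ and the endpoints of the chosen paths. There are $m_1\le4|W|+1$ of these. All other nodes have degree at least two in $J$. Mark also those of degree at least three. Since $\sum_v(\deg v-2)=2s$, there are at most $2s+2m_1$ of them. Each unmarked node is hidden and has one incoming and one outgoing edge. So if there are $m$ marked nodes, $J$ decomposes into $m+s$ links between them.

If $|W|\ge3$, then $s\ge1$ and $|W|\le4s$, so $m\le3m_1+2s\le53s$. As $m\le|\bar R|$, this contradicts Lemma 20 with $\eta=1/54$. The claim follows.

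Now $K=\operatorname{an}_R(\beta)\subseteq W\cup\{\beta\}$ is a pocket. Every node in its support is joined to $\beta$ in $\mathcal G$ by a path with interior in $W$. The support therefore has at most $3(\Delta+1)\le k$ nodes, all within distance three of $\beta$. By Proposition 12(a), it contains all parents of $\beta$ in the output. This proves the $O(\log n)$ bound.

Two nodes within distance three in $\mathcal G$ are joined in $\mathcal D_n$ by a path made of at most six directed pieces with hidden interiors. The expected number of such paths of length $r$ is $O(nr^5(cq)^r)$. Summing over $r$ shows that the output has $O_P(n)$ edges.

Finally, edges outside $\mathcal P^*$ enter only the $o_P(n)$ nodes that are not good. Paths longer than a large constant $r_0$ account for an arbitrarily small multiple of $n$ of these edges. Shorter paths account for $o_P(n)$ of them by Cauchy–Schwarz, since the sizes of balls of radius $r_0$ have bounded second moments. ∎
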